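# CONTESTED-REGION NEGOTIATION: POLYNOMIAL-TIME FEDERATED LEARNING WITH PRIVATE TAXONOMIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When clients privately permute, merge, and split their labels ("words"), their examples do not form one supervised problem. Existing theory for this setting starts from an encoder that already separates the latent entities. We show how to learn one. Suppose that any two words of a client are separated by a concept from a class with an efficient distribution-free statistical-query learner, and that all word distributions lie in an $R$-dimensional space. Label skew with arbitrary merges of $K$ entities gives $R\le K$, even if no two clients have the same task. Then polynomial time and polynomially many clients suffice to learn an $R$-dimensional encoder on which a new client's own prototypes classify with expected error $\epsilon$. Each client needs $\mathrm{poly}(R/\epsilon)$ examples, whatever the input dimension, margin, or complexity of the class. A second theorem recovers the entities when only they, and not the merged words, are learnable, provided they are visible in an approximately low-rank second moment. Two examples per client then suffice, at a cost exponential only in the rank. Finally, relative to a random oracle, a learner that works only for the actual data distribution cannot be made anonymous efficiently, even when clients merely permute their labels.

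## 1 INTRODUCTION

Federation is useful when each client has too little data to learn alone. With common label names, the server averages client statistics and runs a centralized algorithm. Private taxonomies remove that option. Words are permuted, some merge several entities in client-specific proportions, and others split an entity by a feature-dependent rule.

FedLENS (Anonymous, 2026) formulates this problem and proposes that anonymous prototypes can train a common encoder for private readers. Its theory does not reach that claim. The recovery theorem assumes separated entity supports, pure components, correct capacity, and a nearby initialization, and the convergence theorem concerns stationarity. The remaining question is: *if a problem can be learned efficiently with shared labels, can data-poor clients learn it efficiently without them?*

The difficulty is precision. An efficient learner may need statistics accurate to a tolerance $\tau$ that shrinks with the dimension or margin. A small client can place its words among the others only to a much coarser accuracy. Treating this rough alignment as correct introduces label errors, and even a small rate of unstructured errors makes halfspaces hard to learn under complexity assumptions (Daniely, 2016). Grouping identical clients does not help, because label skew makes every client different. A grid search for an accurate alignment in $R$ dimensions costs $\tau^{-\Omega(R)}$.

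Our protocol, CONTEST, never computes an accurate alignment. Rough prototypes serve only to locate a region where two words both look plausible. The server runs the given learner there with *coin-flip labels*. Some query of this run must expose a defect of the encoder, and a random polynomial converts it into a useful feature.

Our contributions are: (1) a polynomial-time reduction from personalized learning with low-rank, pairwise separable words to distribution-free statistical-query (SQ) learning, with no pure words or initialization; (2) recovery of separable entities under visibility and approximate-rank conditions, which permit arbitrary merges and splits when label skew is nondegenerate; and (3) a random-oracle lower bound showing that the distribution-free hypothesis cannot be dropped.

## 2 RELATED WORK

**Heterogeneous and personalized FL.** Efficient representation learning is known for linear regression with well-conditioned covariates (Collins et al., 2021; Tripuraneni et al., 2021) and for margin halfspaces that share a few input coordinates (Bairaktari et al., 2023). Aliakbarpour et al. (2024) give distribution-free bounds with few examples per task, but those bounds are statistical. Our structural assumption is different, and it yields an efficient reduction for every distribution-free SQ-learnable class.

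**Non-identical label spaces.** The closest reduction is due to Fotakis et al. (2021). They simulate statistical queries (Kearns, 1998) from coarse labels, each of which is a *known* set of fine classes. Theorem 2 dispenses with that knowledge for distribution-free learners, and Theorem 3 rules out an equally general simulation without it. For two classes with conditionally independent views, co-training learns efficiently from a weak predictor or one label (Blum & Mitchell, 1998; Balcan & Blum, 2010). For many classes, work on demixing (Katz-Samuels et al., 2019), latent label shift (Roberts et al., 2022), and contrastive learning (HaoChen et al., 2021; Tosh et al., 2021) describes what an optimal estimator reveals. It does not compute that estimator in polynomial time for general concept classes.

**Techniques.** Running an SQ learner on hypothetical labels to obtain a distinguishing query follows Feldman (2012). Repeatedly fitting such tests follows multicalibration (Hébert-Johnson et al., 2018). Our power series is related to the kernel of Shalev-Shwartz et al. (2011), and its random features are those of Kar & Karnick (2012). The use of Auerbach bases follows Dasgupta et al. (2009). The new step is to reweight two words by their *unknown* fitted densities, which makes their distribution resemble one that the server can simulate.

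## 3 PROBLEM FORMULATION

Clients are drawn independently from a population, and each participates once. Client $m$ has a finite vocabulary of words of positive probability and draws independent examples $(x,y)$. Its *word measures*, its input law, and the pooled input law are

$$\nu_{my}(A)=\Pr\nolimits_m(x\in A,\ \text{label}=y),\qquad D_m=\sum_y\nu_{my},\qquad D=\mathbb E_mD_m. \tag{1}$$

We write $\nu(g)=\int g\,d\nu$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(D)$, and $|\cdot|$ is the Euclidean norm.

Two examples from one client define the *word operator* $T$ on $L^2(D)$:

$$\langle g,Tg'\rangle=\mathbb E\big[g(x)g'(x')\mathbf 1\{y=y'\}\big]=\mathbb E_m\sum_y\nu_{my}(g)\,\nu_{my}(g'). \tag{2}$$

Deleting the indicator gives the *client operator*, with form $\mathbb E_mD_m(g)D_m(g')$. Both satisfy $0\preceq T\preceq I$. A function $v$ is *$\alpha$-visible*, for $\alpha\in(0,1]$, if $\langle g,Tg\rangle\ge\alpha\langle g,v\rangle^2$ for every $g$.

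Where entities are needed, they are given by a map $z:\mathcal X\to[K]$ with $K\ge2$, and words come from a private channel $A_m(y\mid z,x)$. Put $u_k=\mathbf 1\{z=k\}$, $\pi_k=D(z=k)>0$, and $\mu_k=D(\cdot\mid z=k)$. *Label shift* means that $D_m=\sum_k\pi_{mk}\mu_k$.

Let $\mathcal C$ be a class of possibly partial concepts $\mathcal X\to\{+,-\}$. An ordered pair of measures $(\nu_+,\nu_-)$ is *separable* if some $h\in\mathcal C$ equals $j$ almost everywhere under $\nu_j$, for both signs $j$.

**A1 (learnability with shared labels).** There is an algorithm $\mathcal A$ with the following property for every input distribution labeled by a concept of $\mathcal C$. It asks for the expectations of $q$ functions $\mathcal X\times\{+,-\}\to[-1,1]$, chosen adaptively. Given any answers accurate to $\tau\le1/4$, it returns a classifier of error at most $1/4$ with probability at least $2/3$.

Let $C_{\mathcal A}$ bound $q$, $1/\tau$, the running time, and the time to evaluate a query or the output. We enforce these bounds on arbitrary answers by a clock. For halfspaces, $C_{\mathcal A}$ is polynomial in the dimension and input bit length (Blum et al., 1998; Dunagan & Vempala, 2008).

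The *cost* of a protocol bounds its number of clients, expected running time, and expected encoder evaluation time. We use unit-cost real arithmetic and count eigendecomposition as polynomial time.

## 4 CONTEST

### 4.1 OVERVIEW

The server maintains a list $\Phi$ of features with values in $[-1,1]$ and appends one per round. Its inputs are a rank bound $R$, a visibility level $\alpha$, a resolution $a\in(0,1)$, and a failure probability $\delta$. It also takes a *proposal rule* that supplies pairs of prototypes with a hit rate $p$, defined in Appendix A.1. For Theorem 1, the rule asks a fresh client for the prototypes of two random words. Set

$$\eta=\frac{a^4}{100},\quad \zeta=\sqrt{\frac\eta R},\quad \sigma=\frac{a^3\tau}4,\quad \kappa=\frac{p\,\sigma^4}{1536(q+2)},\quad N=\Big\lceil\frac{8(R+1)}{\alpha\kappa\delta}\Big\rceil. \tag{3}$$

Prototypes need accuracy $\zeta$, which does not depend on $\mathcal A$. Every finer quantity is an average over many clients.

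### 4.2 SHARED ENCODER AND UNCERTAINTY BAND

Let $G_{ij}=\langle\Phi_i,\Phi_j\rangle$ and $H_{ij}=\langle\Phi_i,T\Phi_j\rangle$. The server estimates these from two examples per client and adds small multiples of $I$, obtaining symmetric matrices with

$$G+a^2I\preceq\widehat G\preceq G+(1+\kappa/4)a^2I,\qquad H\preceq\widehat H\preceq H+\frac{\alpha\eta a^2}{R+N}I. \tag{4}$$

It diagonalizes $\widehat G^{-1/2}\widehat H\widehat G^{-1/2}=U\,\mathrm{diag}(\hat\lambda)\,U^\top$ with decreasing eigenvalues and sets $e=U^\top\widehat G^{-1/2}\Phi$. The **encoder** is $f=(e_1,\dots,e_R)$. The uncertainty vector and the trusted set are

$$w=\sqrt2\,\Big(\zeta e_1,\dots,\zeta e_R,\ \sqrt{\hat\lambda_{R+1}/\alpha}\;e_{R+1},\ \sqrt{\hat\lambda_{R+2}/\alpha}\;e_{R+2},\dots\Big),\qquad S=\{x:|w(x)|\le a/4\}. \tag{5}$$

### 4.3 CONTESTED REGIONS

Given prototypes $b_+,b_-\in\mathbb R^R$, put $\widehat F_j=b_j^\top f$. The *contested region* is

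$$\Omega=S\cap\{\widehat F_+\ge a\}\cap\{\widehat F_-\ge a\}. \tag{6}$$

Let $P_0$ draw $x$ from $D(\cdot\mid\Omega)$ and attach an independent uniform sign. The server runs $\mathcal A$ on $P_0$, answering from unlabeled examples. Answers must be accurate to $\tau/2$ when $D(\Omega)\ge a^2$ and may otherwise be arbitrary. Let $\phi_1,\dots,\phi_q$ be the queries, let $\phi_0=1$, and let $\phi_{q+1}$ indicate a mistake of the returned classifier.

For a sign $j$ and an index $i$, draw $J\ge0$ with $\Pr(J=l)=2^{-l-1}$ and independent uniform sign vectors $\varepsilon_1,\dots,\varepsilon_J$. With clipping to $[-1,1]$, define

$$g=\mathbf 1_\Omega\,\frac{a\,\phi_i(\cdot,j)}{\widehat F_j}\;\mathrm{clip}\Big(\frac\sigma4\prod_{l=1}^J\frac{2\varepsilon_l^\top w}{\widehat F_j}\Big). \tag{7}$$

### 4.4 PROTOCOL

**Algorithm 1** CONTEST training

1. Initialize $\Phi=(1,0,\dots,0)$, of length $R$.
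2. For $N$ rounds:
   - Compute $f$, $w$, and $S$.
   - Obtain $(b_+,b_-)$ from the proposal rule, and draw a uniform sign $j$.
   - With probability $1/2$, let $g$ be the indicator of $S\cap\{\widehat F_j<4a\}$.
   - Otherwise run $\mathcal A$ on $P_0$, draw $i$ uniformly from $\{0,\dots,q+1\}$, and form $g$ by Equation 7.
   - Append $g$ to $\Phi$.
3. Return the encoder $f$ of a uniformly random round.

## 5 GUARANTEES

### 5.1 MAIN RESULT

**A2 (separable words of low rank).** Almost surely, every ordered pair of distinct word measures of a client is separable. All word measures lie in one unknown linear space of dimension at most $R$.

Under label shift, permutations and arbitrary merges give $R\le K$. If each entity also has a two-way split rule that clients may apply or ignore, then $R\le2K$. The separating concepts can differ across clients, and the taxonomy can depend on the prevalences.

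**Theorem 1 (Learning without label names).** *Under A1–A2, for every $\epsilon\in(0,1)$, CONTEST returns an encoder $f:\mathcal X\to\mathbb R^R$ at cost $\mathrm{poly}(C_{\mathcal A},R,1/\epsilon)$, using $n=O(R^{12}/\epsilon^7)$ examples per client. A new client with $n$ examples that predicts by*

$$\hat y(x)=\arg\max_y\ \sum_{i:\,y_i=y}f(x_i)^\top f(x)$$

*has error at most $\epsilon$, in expectation over training, the client, and its examples.*

A lone client needs $\Omega(d)$ examples to learn halfspaces in dimension $d$. In the federation its requirement does not depend on $d$. Polynomial dependence on $R$ is unavoidable: even with a perfect encoder, learning a random permutation of $R$ equally likely words takes $\Omega(R)$ examples.

### 5.2 RECOVERING THE ENTITIES

If $z(x)=\arg\max_kc_k^\top x$, any two entities are separated by a halfspace, but merged words need not be. The next result therefore assumes learnability only of entities. Here $T$ is either operator from Section 3.

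**A3 (visible entities and approximate rank).** Every ordered pair $(\mu_k,\mu_l)$ with $k\ne l$ is separable, and every $u_k$ is $\alpha$-visible. The operator $T$ is trace class, and its decreasing eigenvalues satisfy $\sum_{i>R}\lambda_i\le10^{-7}\alpha(\epsilon/K)^4$.

The permitted departure from rank $R$ does not shrink with $\tau$.

**A4 (short certificates).** Draw $s$ clients and the word of one random example from each. For each $k$, the following holds with probability at least $p_0$. Each word has probability at least $p_0$ at its client, the words' conditional input laws satisfy $Q_i\le D/p_0$, and $\pi_k\mu_k=\sum_{i\le s}t_iQ_i$ for some $|t_i|\le1/p_0$.

Occasional pure words give $s=1$. Two merges of the same pair of entities in different proportions give $s=2$, so an entity need never appear alone.

**Theorem 2 (Global entity recovery).** *Under A1 and A3, for $\epsilon,\delta_0\in(0,1)$, CONTEST returns $f:\mathcal X\to\mathbb R^R$ such that, with probability at least $1-\delta_0$, the vectors $b_k=\mathbb E_D[u_kf]$ satisfy*

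$$\sum_k\|u_k-b_k^\top f\|^2\le\epsilon. \tag{8}$$

*The cost is $\mathrm{poly}(C_{\mathcal A},1/\alpha,1/\delta_0)$ multiplied by:*

*(a) $(KR/\epsilon)^{O(R)}$, using two examples per client; or*

*(b) $(sKR/(\epsilon p_0))^{O(s)}$ under A4, using $\mathrm{poly}(sKR/(\epsilon p_0))$ examples per client.*

*If $R=K$ and $\epsilon\le\pi_{\min}/4$, Equation 8 implies that there are centers $c_1,\dots,c_K$ at mutual distance at least $\sqrt2$ with $\mathbb E_D|f(x)-c_{z(x)}|^2\le4\epsilon/\pi_{\min}$.*

The last statement produces, in mean square, the separated clusters that the FedLENS analysis assumes. For fixed $s$, the cost in (b) is polynomial in all parameters.

**Proposition 1 (Sufficient conditions).** *The visibility and rank conditions of A3 hold with $R=K$ in both of the following cases.*

*(i) Label shift holds and the prevalence vectors satisfy $\mathbb E[\pi_m\pi_m^\top]\succeq\alpha I$. Here $T$ is the client operator, and the channels $A_m(y\mid z,x)$ are arbitrary.*

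*(ii) Every $D_m$ equals $D$, and each client labels by a random partition of $[K]$ such that $\mathbb E\sum_y|\sum_{k\in y}t_k|\ge\alpha_0\sum_k|t_k|$ whenever $\sum_kt_k=0$. Here $T$ is the word operator and $\alpha=\alpha_0^2/(9K)$.*

Symmetric Dirichlet prevalences with parameter $\beta$ satisfy (i) with $\alpha=1/(K(K\beta+1))$. The inequality in (ii) is exactly the information-preservation condition of Fotakis et al. (2021).

### 5.3 WHEN NAMES ARE NECESSARY

CONTEST invokes the guarantee of $\mathcal A$ on distributions that no client holds. A guarantee for the actual distribution alone is not enough.

**Theorem 3 (Distribution-specific learners cannot be anonymized).** *Let $K\ge16$ and $n\ge1$. Relative to a random oracle, there is a family of problems with $K$ equally likely entities, a common input law, and permutation-only taxonomies, with two properties.*

*(a) If all clients use one unknown permutation, $K$ statistical queries of tolerance $1/(5nK^3)$ yield an exact classifier in polynomial time.*

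*(b) Suppose the permutations are independent and uniform. An algorithm sees $n$ examples from each of $M$ clients, with one label hidden, and makes at most $Q$ oracle calls. For some problem in the family, it predicts that label with probability at most*

$$3/K+M2^{-\lfloor\sqrt K/2\rfloor}+(Mn)^22^{-K}+QK^{-K/2}.$$

These problems have rank $K$ and only pure words, and our positive proofs hold relative to any oracle. The only hypothesis they lack is A1.

### 5.4 SCOPE AND VALIDITY

The results concern a new protocol and do not analyze the FedLENS optimizer. The polynomial degrees are large, and the number of clients grows with $C_{\mathcal A}$, so the regime is one of many small clients. Separability excludes overlap between a client's words in Theorem 1 and between entities in Theorem 2. We make no differential-privacy claim. We do not know whether the exponential factor in Theorem 2(a) is necessary.

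## 6 CONCLUSION

For separable words of low rank, hiding label names costs only a polynomial factor for every distribution-free SQ-learnable class. The complexity of the class is paid for by the federation, while each client's sample size depends only on the rank and the target error. Anonymous prototypes can achieve this without an accurate alignment, because it is enough for them to locate the inputs that remain contested.

**AI Use Statement.** This paper and its proofs were produced by an AI system and have not been independently verified.

## A DETAILED THEORY AND PROOFS

### A.1 Notation and assumptions

Sections A.1–A.4 assume A1 and that $T$ is trace class with $\sum_{i>R}\lambda_i\le\alpha\eta$.

Every estimate in Sections 4.2–4.3 is a mean of bounded variables from fresh clients, or a ratio of such means whose denominator has expectation at least $a^2$. By Hoeffding's inequality, polynomially many clients make all of them as accurate as required with probability at least $1-\delta/2$. We analyze the ideal run, in which any inaccurate estimate is replaced by a valid one. It agrees with the real run on this event.

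Fix a round. Equation 4 gives $\mathbb E_D[ee^\top]\preceq I$. For $\|v\|\le1$, define

$$c(v)=\mathbb E_D[ve],\qquad F_v=c(v)^\top e,\qquad r_v=v-F_v.$$

Then $\|F_v\|\le|c(v)|\le\|v\|$. Also $F_v=\theta_v^\top\Phi$, where $\theta_v=\widehat G^{-1}\mathbb E_D[v\Phi]$ minimizes

$$\|v-\theta^\top\Phi\|^2+\theta^\top(\widehat G-G)\theta. \tag{9}$$

Comparison with $\theta=0$ gives $\|r_v\|\le1$. A vector $b$ is *accurate* for $v$ if $|b-\mathbb E_D[vf]|\le\zeta$.

A *target* is a pair $(v_+,v_-)$ of nonnegative, $\alpha$-visible functions of norm at most one such that $(v_+D,v_-D)$ is separable. Write $F_j$ and $r_j$ for its fits and residuals. The target is *resolved* if

- **(R1)** $D(F_+\ge2a,\ F_-\ge2a)\le2a^2$, and
- **(R2)** $\langle v_j,\mathbf 1\{F_j<3a\}\rangle\le7a$ for both signs $j$.

The zero target is always resolved.

Fix a distribution over targets. A proposal rule has *hit rate* $p$ if, in every round, it can be coupled with a fresh target, independent of the past, as follows. Conditionally on the past and on any nonzero target, $b_+$ and $b_-$ are both accurate with probability at least $p$. The server never sees the target.

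### A.2 Pointwise uncertainty

**Lemma 1 (Uncertainty band).** *We have $\mathbb E_D|w|^2\le6\eta$ and $D(S^c)\le a^2$. If $v$ is $\alpha$-visible and $b$ is accurate for $v$, then $F_v-b^\top f=\xi^\top w$ for a fixed vector $\xi$ with $|\xi|\le1$. In particular, $|F_v-b^\top f|\le a/4$ on $S$.*

*Proof.* The map $t\mapsto t^\top e$ is a contraction into $L^2(D)$, so the $i$th eigenvalue of the matrix $(\langle e_k,Te_l\rangle)_{k,l}$ is at most $\lambda_i$. By Equation 4 and $\widehat G\succeq a^2I$, the matrix $\mathrm{diag}(\hat\lambda)$ exceeds it by a positive semidefinite matrix of norm at most $\alpha\eta/(R+N)$. There are at most $R+N$ features, so $\sum_{i>R}\hat\lambda_i\le2\alpha\eta$. Hence $\mathbb E_D|w|^2\le2(R\zeta^2+2\eta)=6\eta$, and Markov's inequality gives $D(S^c)\le96\eta/a^2\le a^2$.

Write $c=c(v)$. Visibility gives $\alpha(t^\top c)^2\le\sum_i\hat\lambda_it_i^2$ for all $t$. Thus $c_i=0$ when $\hat\lambda_i=0$. Taking $t_i=c_i/\hat\lambda_i$ on the other coordinates shows that $c_i=\sqrt{\hat\lambda_i/\alpha}\,\xi_i'$ with $|\xi'|\le1$. Set $\xi_i=(c_i-b_i)/(\sqrt2\zeta)$ for $i\le R$, and $\xi_i=\xi_i'/\sqrt2$ for $i>R$. □

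### A.3 Finding a useful feature

**Lemma 2 (Coin-flip labels expose a residual).** *Suppose $b_\pm$ are accurate for a target that violates (R1). With probability at least $2/3$ over the run of $\mathcal A$, some index $i$ and sign $j$ satisfy*

$$\big|\langle r_j,\ \mathbf 1_\Omega\,\phi_i(\cdot,j)/F_j\rangle\big|\ge a^2\tau/4.$$

*Proof.* By Lemma 1, $\Omega$ contains $S\cap\{F_+\ge2a,\ F_-\ge2a\}$, so $D(\Omega)\ge a^2$. Also $F_\pm\ge3a/4$ on $\Omega$. We can therefore define a nonnegative measure on labeled examples by

$$\widetilde P(\phi)=\frac1{2D(\Omega)}\sum_j\int_\Omega\phi(x,j)\,\frac{v_j(x)}{F_j(x)}\,dD.$$

Its labels agree with the concept that separates the target. Replacing $v_j/F_j$ by one gives $P_0$, so

$$\Delta(\phi):=\widetilde P(\phi)-P_0(\phi)=\frac1{2D(\Omega)}\sum_j\langle r_j,\ \mathbf 1_\Omega\,\phi(\cdot,j)/F_j\rangle.$$

It suffices to find $i$ with $|\Delta(\phi_i)|\ge\tau/4$. If $i=0$ works, we are done. Otherwise the mass of $\widetilde P$ is within $\tau/4$ of one. Its normalization $P_1$ then satisfies $|P_1(\phi)-\widetilde P(\phi)|<\tau/4$ whenever $|\phi|\le1$.

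Couple the server's run with a second run of $\mathcal A$ that uses the same coins. The second run receives the server's answers until one is more than $\tau$ from its $P_1$-expectation, and exact $P_1$-expectations from that query onward. This is a valid run on $P_1$. By A1, its output has $P_1$-error at most $1/4$ with probability at least $2/3$.

Suppose all the server's functions have $|\Delta(\phi_i)|<\tau/4$. Then $|P_1(\phi_i)-P_0(\phi_i)|<\tau/2$ for every $i$, so the two runs coincide. Every classifier has $P_0$-error $1/2$. The output therefore has $P_1$-error above $1/2-\tau/2>1/4$, an event of probability at most $1/3$. □

The server cannot compute this test, because it does not know $F_j$. The next lemma removes that dependence.

**Lemma 3 (Unknown denominators).** *Let $\|r\|\le1$ and $|\xi|\le1$, and let $|g_0|\le1$ and $|\bar w|\le1/4$ pointwise. Suppose $|\langle r,g_0/(1+\xi^\top\bar w)\rangle|\ge\sigma$. Put $\psi=\prod_{l\le J}(2\varepsilon_l^\top\bar w)$, with $J$ and $\varepsilon_l$ as in Section 4.3. Then*

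$$\mathbb E\,\langle r,\ g_0\,\mathrm{clip}(\sigma\psi/4)\rangle^2\ge\sigma^4/256.$$

*Proof.* Let $m_l$ be the Euclidean norm of the tensor $\mathbb E_D[rg_0\bar w^{\otimes l}]$. The geometric series for $1/(1+\xi^\top\bar w)$ converges uniformly and gives $\sum_{l\ge0}m_l\ge\sigma$. Independence of the sign vectors and Cauchy–Schwarz yield

$$\mathbb E\langle r,g_0\psi\rangle^2=\sum_l2^{-l-1}4^lm_l^2\ge\frac{(\sum_lm_l)^2}{2\sum_l2^{-l}}\ge\frac{\sigma^2}4.$$

Thus $\langle r,g_0\sigma\psi/4\rangle$ has root mean square at least $\sigma^2/8$.

At each $x$, every factor of $\psi$ has fourth moment at most $3|2\bar w|^4<1$, so $\mathbb E\psi(x)^4\le1$. Since $|t-\mathrm{clip}(t)|\le t^2$, clipping changes the correlation by at most $\sigma^2/16$ in root mean square. The triangle inequality leaves at least $\sigma^2/16$. □

**Lemma 4 (One-round correlation).** *Conditionally on the current encoder and an unresolved target, the appended feature satisfies $\mathbb E\max_j\langle r_j,g\rangle^2\ge\kappa$.*

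*Proof.* The proposal is accurate with probability at least $p$. Condition on this event.

Suppose (R2) fails for $j$. With probability $1/4$, the feature $g$ is the indicator of $S\cap\{\widehat F_j<4a\}$. This set contains $S\cap\{F_j<3a\}$, and $\langle v_j,\mathbf 1_{S^c}\rangle\le a$ by Cauchy–Schwarz. Hence $\langle v_j,g\rangle\ge6a$. On the same set $F_j\le5a$, so $\langle r_j,g\rangle\ge a$. The contribution is at least $pa^2/4\ge\kappa$.

Suppose (R1) fails. The protocol runs $\mathcal A$ and selects a pair $(i,j)$ from Lemma 2 with probability at least $\frac12\cdot\frac23\cdot\frac1{2(q+2)}$. Put $g_0=a\mathbf 1_\Omega\phi_i(\cdot,j)/\widehat F_j$ and $\bar w=\mathbf 1_\Omega w/\widehat F_j$. By Lemma 1, $F_j=\widehat F_j(1+\xi^\top\bar w)$ on $\Omega$, so the hypotheses of Lemma 3 hold with $\sigma=a^3\tau/4$. Its random feature is Equation 7. The contribution is at least $p\sigma^4/(6\cdot256(q+2))=\kappa$. □

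### A.4 Global convergence

A feature found for one client must count as progress for the federation, even if that client's words never recur. Visibility provides this link.

**Proposition 2 (Resolution).** *Given a proposal rule of hit rate $p$, CONTEST has cost $\mathrm{poly}(C_{\mathcal A},R,1/a,1/\alpha,1/p,1/\delta)$, apart from $N$ calls to the rule. With probability at least $1-\delta$, Equation 4 holds in the returned round and an independently drawn target is resolved there.*

*Proof.* The minimum

$$\ell_\Phi(v)=\min_\theta\big(\|v-\theta^\top\Phi\|^2+a^2|\theta|^2\big)$$

is a quadratic form $\langle v,L_\Phi v\rangle$. Appending $g$ gives $0\preceq L_{\Phi,g}\preceq L_\Phi\preceq I$. The potential $\mathrm{tr}(TL_\Phi)$ is therefore nonincreasing and lies in $[0,R+1]$.

For an $\alpha$-visible $v$ we have $T\succeq\alpha\,v\otimes v$. Since $L_\Phi-L_{\Phi,g}\succeq0$, the potential drops by at least $\alpha(\ell_\Phi(v)-\ell_{\Phi,g}(v))$. For $\|v\|\le1$, Equations 4 and 9 give

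$$\|r_v\|^2+a^2|\theta_v|^2\le(1+\kappa/4)\,\ell_\Phi(v)\le\ell_\Phi(v)+\kappa/4.$$

Keep $\theta_v$ and give $g$ the coefficient $\langle r_v,g\rangle/2$. Because $\|g\|^2+a^2\le2$, this shows

$$\ell_\Phi(v)-\ell_{\Phi,g}(v)\ge\tfrac12\langle r_v,g\rangle^2-\kappa/4.$$

By Lemma 4, the expected drop is at least $\alpha\kappa/4$ whenever the round's target is unresolved. Hence

$$\sum_{t\le N}\Pr(\text{the target of round }t\text{ is unresolved})\le\frac{4(R+1)}{\alpha\kappa}\le\frac{N\delta}2.$$

Each round's target is independent of that round's encoder. A fresh target is thus unresolved in a random round with probability at most $\delta/2$. Passing from the ideal run to the real run adds $\delta/2$.

Features are evaluated in order of creation. Each needs linear maps of the earlier features, at most one function $\phi_i$, and $J$ inner products, where $\mathbb EJ=1$. This gives the cost bound. □

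### A.5 Proof of Theorem 1

**Most clients are visible.** A client's word measures are nonzero and mutually singular, hence linearly independent. So it has at most $R$ words. Let $\Lambda$ be the measure on words defined by $\int\cdot\,d\Lambda=\mathbb E_m\sum_y$. Its mass is at most $R$. Let $V$ be the smallest subspace that contains $\Lambda$-almost every word.

Every linear functional on $V$ has the form $\nu\mapsto\nu(g)$ for a bounded $g$, because such functionals separate points. Together with minimality of $V$, this shows that $\int|o(\nu)|\,d\Lambda$ is a norm on $V^*$. Auerbach's lemma states that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Take such a basis $(o_i)$ and put $\gamma(\nu)=\sum_i|o_i(\nu)|$. Then $\int\gamma\,d\Lambda\le R$, and expansion in this basis gives

$$|\nu(g)|\le\gamma(\nu)\int|\nu'(g)|\,d\Lambda(\nu')\qquad(\nu\in V).$$

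For indicators $g$, this says that every word satisfies $\nu\le\gamma(\nu)D$. By Cauchy–Schwarz it also gives $\nu(g)^2\le\gamma(\nu)^2R\,\langle g,Tg\rangle$ for the word operator. This extends to $g\in L^2(D)$ by continuity. Moreover, $T$ has rank at most $R$.

Put $\Gamma=4R/\epsilon$, and call a client *typical* if $\sum_y\gamma(\nu_{my})\le\Gamma$. By Markov's inequality, a client is typical with probability at least $1-\epsilon/4$. A typical client has $D_m\le\Gamma D$. Its functions $v_y=\Gamma^{-1/2}\,d\nu_{my}/dD$ have norm at most one and are $\alpha$-visible with $\alpha=1/(R\Gamma)$.

**Proposals.** Set

$$a=\frac{\epsilon}{40R^2\sqrt\Gamma},\qquad\delta=\frac\epsilon{4R^2},\qquad n=\Big\lceil\frac{4R}{\epsilon\zeta^2}\Big\rceil=O(R^{12}/\epsilon^7).$$

A fresh client computes $b_y=(n\sqrt\Gamma)^{-1}\sum_{i:y_i=y}f(x_i)$ and uploads these vectors for a uniformly random ordered pair of distinct words. It uploads zeros if it has only one word. The target is the corresponding pair $(v_y,v_{y'})$ if the client is typical and has at least two words, and is zero otherwise. For a typical client,

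$$\mathbb E\sum_y\big|b_y-\mathbb E_D[v_yf]\big|^2\le\frac{\mathbb E_{D_m}|f|^2}{n\Gamma}\le\frac Rn.$$

All its prototypes are therefore accurate with probability at least $1-\epsilon/4$. The rule has hit rate $1/2$, and Proposition 2 gives the stated cost.

**Error.** A new client with one word makes no mistakes. For any other client, exclude three events:

- It is atypical.
- It is typical, and Equation 4 fails or one of its pairs is unresolved.
- It is typical and Equation 4 holds, but one of its prototypes is inaccurate.

Each has probability at most $\epsilon/4$. For the second event, each pair is selected with probability at least $R^{-2}$, so Proposition 2 gives the bound $R^2\delta$.

Outside these events, fix distinct words $y,y'$. If $x\in S$, $F_y(x)\ge3a$, and $b_y^\top f(x)\le b_{y'}^\top f(x)$, then Lemma 1 gives $F_{y'}(x)\ge F_y(x)-a/2\ge2a$. Therefore

$$\{b_y^\top f\le b_{y'}^\top f\}\subseteq S^c\cup\{F_y<3a\}\cup\{F_y\ge2a,\ F_{y'}\ge2a\}.$$

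The integrals of $v_y$ over these three sets are at most $a$, $7a$, and $\sqrt2a$. Multiplying by $\sqrt\Gamma$ and summing over pairs bounds the client's error by $10aR^2\sqrt\Gamma=\epsilon/4$. □

### A.6 Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* Set $a=\epsilon/(17K)$ and $\delta=\delta_0/K^2$. Then A3 gives $\sum_{i>R}\lambda_i\le\alpha\eta$. Let the target be a uniformly random pair $(u_k,u_l)$ with $k\ne l$, independent of the proposal.

**Proposals for (a).** Draw $b_+$ and $b_-$ independently and uniformly from the ball of radius two in $\mathbb R^R$. Since $|\mathbb E_D[u_kf]|\le1$, the hit rate is $(\zeta/2)^{2R}$. All other steps use at most two examples per client.

**Proposals for (b).** Put $n_0=\lceil16s^3R/(p_0^3\zeta^2)\rceil$ and $n=1+\lceil4sn_0/p_0\rceil$. Each of $s$ fresh clients selects the word of its first example. It uploads the mean of $f$ over the next $n_0$ examples with that word, or zero if there are too few. The server combines these means with independent coefficients uniform on $[-1/p_0,1/p_0]$.

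Condition on the event in A4 for entity $k$. By Markov's inequality for the waiting time, a client has too few examples with probability at most $1/(4s)$. A mean of $n_0$ draws from $Q_i$ has mean squared error at most $R/(p_0n_0)$. Its error thus exceeds $\zeta p_0/(2s)$ with probability at most $1/(4s)$. So all $s$ means are this accurate with probability at least $1/2$.

Each coefficient is within $\zeta p_0/(2s)$ of $t_i$ with probability at least $\zeta p_0^2/(4s)$. Since $|Q_i(f)|\le1/p_0$, these events together make the combination accurate for $u_k$. Generating $b_+$ and $b_-$ independently gives hit rate $(p_0/2)^2(\zeta p_0^2/(4s))^{2s}$.

**Recovery.** In both cases Proposition 2 gives the stated cost. With probability at least $1-\delta_0$, Equation 4 holds and all entity pairs are resolved. Write $F_k=F_{u_k}$. By (R1), the set where two or more $F_k$ reach $2a$ has mass at most $K^2a^2$.

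By linearity, $F=\sum_kF_k$ is the fit of the constant one. That constant is a feature, so Equation 9 gives $\|1-F\|^2\le2a^2$. Outside the exceptional set, $\max_kF_k\ge F-2Ka$. The inequality $t^2\ge2t-1$ then gives $\sum_kF_k^2\ge1-2|1-F|-4Ka$ there.

Since $\langle u_k,F_k\rangle=|c(u_k)|^2\ge\|F_k\|^2$ and $\sum_k\|u_k\|^2=1$,

$$\sum_k\|u_k-F_k\|^2\le1-\sum_k\|F_k\|^2\le K^2a^2+2\sqrt2a+4Ka\le8Ka.$$

Lemma 1 gives $\|F_k-b_k^\top f\|^2\le6\eta$. The left side of Equation 8 is thus at most $16Ka+12K\eta\le\epsilon$.

**Separated centers.** Let $R=K$, let $B$ have rows $b_k^\top$, and let $u=(u_1,\dots,u_K)$. For a unit vector $t$, we have $|B^\top t|\le\|t^\top u\|\le1$ and

$$|B^\top t|\ge\|t^\top Bf\|\ge\sqrt{\pi_{\min}}-\sqrt\epsilon\ge\sqrt{\pi_{\min}}/2.$$

Take $c_k$ to be the $k$th column of $B^{-1}$. The first bound gives $|c_k-c_l|\ge\sqrt2$. The second, applied to $f-c_z=B^{-1}(Bf-u)$, gives the mean-square bound. □

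*Proof of Proposition 1.* In both cases $\langle g,Tg\rangle$ depends on $g$ only through the $K$ numbers $t_k=\langle g,u_k\rangle$, so $T$ has rank at most $K$. In case (i), $\langle g,Tg\rangle\ge\alpha\sum_k\mu_k(g)^2\ge\alpha\max_kt_k^2$.

In case (ii), let $Z(t)=\mathbb E\sum_y|\sum_{k\in y}t_k|$ and $\bar t=\sum_kt_k$. Then $|\bar t|\le Z(t)$. The centered vector $t^0=t-(\bar t/K)\mathbf 1$ satisfies $Z(t^0)\le Z(t)+|\bar t|\le2Z(t)$. Hence $\sum_k|t_k|\le3Z(t)/\alpha_0$. Finally, Cauchy–Schwarz gives $Z(t)^2\le K\langle g,Tg\rangle$. □

### A.7 Proof of Theorem 3

Notation in this subsection is local.

**Construction.** Put $t=\lfloor\sqrt K/2\rfloor$. We use the classical pigeonhole argument for the Prouhet–Tarry–Escott problem. The set $[K^2]$ has at least $K^K$ subsets of size $K$. Their first $t$ power sums take at most $\prod_{l\le t}K^{2l+1}=K^{t^2+2t}\le K^{K/2}$ joint values. Some family $\mathcal F$ of at least $K^{K/2}$ subsets therefore shares these power sums.

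A problem is indexed by $\Theta=\{\vartheta_1<\dots<\vartheta_K\}\in\mathcal F$. The oracle $O$ assigns independent uniform residues modulo $K$ to its inputs. Draw $z$ uniformly from $[K]$, a uniform nonce $r\in\{0,1\}^K$, and a sign $b$ with mean $\beta_z=\vartheta_z/(2nK^2)$. The input is

$$x=\big(b,\ r,\ z+O(\Theta,r)\bmod K\big),$$

so $z$ is a function of $x$. Client $m$ reports $y=\rho_m(z)$ for a permutation $\rho_m$. Probabilities include the choice of $O$.

**Part (a).** With a common permutation $\rho$, we have $\mathbb E[b\,\mathbf 1\{y=j\}]=\vartheta_{\rho^{-1}(j)}/(2nK^3)$. Rounding the $K$ answers reveals both $\Theta$ and $\rho$. One oracle call then classifies any input exactly.

**Part (b).** A client's $n$ labels are uniform and independent of its permutation. Given them, its signs have probability

$$2^{-n}\,\mathbb E_\rho\prod_{i\le n}\big(1+b_i\beta_{\rho^{-1}(y_i)}\big).$$

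Expand the product. Each expected term of degree at most $t$ is a symmetric polynomial in $\beta$. By Newton's identities, it is the same for all $\Theta\in\mathcal F$. The remaining terms have total absolute value at most $\sum_{l>t}\binom nl(2n)^{-l}\le2^{-t}$. Across $M$ clients, the joint laws of labels and signs under any two members of $\mathcal F$ are therefore within $M2^{-t}$ in total variation.

Draw $\Theta$ uniformly from $\mathcal F$. Consider a modified experiment in which every third coordinate is replaced by a uniform residue independent of everything else. By sampling the oracle lazily, the two experiments can be coupled to agree unless two nonces coincide or the algorithm calls $O(\Theta,\cdot)$. The first event has probability at most $(Mn)^22^{-K}$.

If the modified data were generated from a fixed member of $\mathcal F$, the algorithm's view would be independent of $\Theta$. The second event thus has probability at most $Q/|\mathcal F|+M2^{-t}$ in the modified experiment.

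In that experiment, condition on $\Theta$, the permutations, and everything the algorithm sees. The posterior of the hidden label is proportional to numbers $1+b\beta_k\in[1/2,3/2]$, so every prediction succeeds with probability at most $3/K$. Adding the bounds proves the claim on average over $\Theta$, and hence for some $\Theta$. □
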